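# How Synthetic Labels Create Local Minima

Claude

*Autonomous unpublished manuscript*

## An Exact Count for Prediction-Powered Quantile Learning

**Abstract.** Prediction-powered quantile learning removes the bias of synthetic labels by subtracting one pinball risk from two others. The objective is convex in expectation but not in the sample. We ask how many local minima it has, and whether the choice among them affects conditional coverage. For linear thresholds with $d$ parameters, the expected number converges to $\det(I+\lambda J^{-1}J^\dagger)$, where $\lambda$ is the synthetic power and $J,J^\dagger$ are the trusted and synthetic boundary-density matrices. The same determinant counts saddles of every index. At unit power, a labeler with the correct conditional law produces on average $2^d$ local minima and $3^d$ stationary points, whatever the pool size. For Gaussian features, the exponential rate remains exact up to $d=o(n/\log n)$, where $n$ is the trusted sample size. When synthetic scores lie at distance of order $\varepsilon$ from the target quantile, the count is of order $\varepsilon^{-d}$ and the minima spread over a distance of about $1/(n\varepsilon)$. They give the same conformalized coverage to first order if and only if $\sqrt n\,\varepsilon\to\infty$.

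## 1 Introduction

A conformal prediction set can adapt to its input through a learned score threshold. A scalar correction on held-out data secures marginal coverage, while conditional coverage depends on the threshold itself (Plassier et al., 2025). Learning that threshold is difficult when trusted outcomes are few.

Chen and Li (2026) learn it with the help of an auxiliary labeler. They add the pinball risk of a large synthetic pool to the trusted risk, and subtract the synthetic risk at the trusted covariates. The subtraction makes the objective unbiased, but it also inserts a concave kink for every trusted observation.

Their theory assumes an asymptotically linear learner and constructs one by a one-step update. They make no such claim for minimizers of the signed objective, and they show that it can be ill posed for rich classes. Their experiments optimize the signed objective directly. This leaves a basic question: how many solutions does that optimization problem have, and does it matter which one is returned?

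Since the population risk is convex, one might expect a unique solution in large samples. Since the number of concave kinks grows with the sample, one might instead expect ever more solutions. Neither happens. The expected number converges to an explicit constant, which is exponential in the dimension.

**Contributions.**

- We determine the limiting expected number of stationary points of every index. For Gaussian features, we obtain the exact exponential rate for local minima in nearly linear dimension.
- We show that the count is not driven by rare samples, and we determine the spread of the minima up to a logarithm.
- We find the sharp threshold at which the choice of minimum affects coverage. On one side, every stationary point satisfies the expansion assumed by Chen and Li. On the other, no common expansion exists.

### 1.1 Related Works

**Prediction-powered quantile learning.** The bias correction and its power parameter come from Angelopoulos et al. (2023a,b). For generalized linear models, the correction preserves convexity when $\lambda\in[0,1]$. For quantile regression, Takeishi et al. (2026) and Yu et al. (2026) work with a convolution-smoothed loss. We study the unsmoothed objective, for which we know of no earlier count of solutions.

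**Landscapes of empirical risks.** Smooth empirical risks inherit the critical points of a nondegenerate population risk (Mei et al., 2018). This transfer can fail without smoothness (Wang et al., 2026). Kac–Rice formulas give exponential growth rates for smooth risks in high dimension (Maillard et al., 2020). Closest in spirit is Reeds (1985), who found the limiting number of false maxima of the Cauchy likelihood. Those maxima lie far from the truth, whereas our minima accumulate at it.

**Exact distributions of regression quantiles.** Koenker and Bassett (1978) express the density of a regression quantile as a sum over interpolating subsets. Portnoy (2012) analyzes that sum by local expansions. Our starting formula is a signed version of theirs. We combine it with an index identity of the kind used in polyhedral Morse theory (Banchoff, 1967).

## 2 Preliminaries and Problem Setting

**Synthetic-supervision setting.** Let $x\in\mathbb R^d$ be the learner's feature vector, $S$ the trusted score and $S^\dagger$ the synthetic score. We observe $n$ independent copies of $(x,S,S^\dagger)$ and an independent pool of $N$ copies of $(x,S^\dagger)$. Throughout, $n\le N\le n^{C_0}$ for an arbitrary fixed $C_0$.

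Fix $\tau\in(0,1)$ and $\lambda>0$, and let $\rho_\tau(u)=u\{\tau-\mathbf 1(u<0)\}$. The prediction-powered objective is

$$
\widehat{\mathcal R}_\lambda(\theta)=\frac1n\sum_{i=1}^n\rho_\tau(S_i-x_i^\top\theta)-\frac\lambda n\sum_{i=1}^n\rho_\tau(S_i^\dagger-x_i^\top\theta)+\frac\lambda N\sum_{j=1}^N\rho_\tau(\widetilde S_j-\widetilde x_j^\top\theta).
$$

Its population target $\theta_0$ solves $\mathbb E[\{\mathbf 1(S\le x^\top\theta_0)-\tau\}x]=0$. The linear model need not be correctly specified. Write

$$
S=x^\top\theta_0+\zeta,\qquad S^\dagger=x^\top\theta_0+\varepsilon\eta,
$$

where the law of $(x,\zeta,\eta)$ is fixed and $\varepsilon=\varepsilon_n\in(0,1]$. A fixed labeler, with any bias, corresponds to $\varepsilon=1$. Letting $\varepsilon\to0$ describes a labeler whose scores approach the target threshold.

**Assumption 2.1 (Regular boundary).**

(a) $x=(1,z)$, where $z\in\mathbb R^{d-1}$ has a bounded density and bounded support. If $d=1$, then $\tau$ is not of the form $(i_1-\lambda i_2)/n+\lambda i_3/N$ with integers $i_1,i_2,i_3$. This rules out flat pieces.

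(b) Given $x$, the pair $(\zeta,\eta)$ has a uniformly bounded density. Its marginals $f(\cdot\mid x)$ and $f^\dagger(\cdot\mid x)$ are uniformly bounded and continuous at zero. The following matrices are positive definite:
$$
J=\mathbb E[f(0\mid x)xx^\top],\qquad J^\dagger=\mathbb E[f^\dagger(0\mid x)xx^\top].
$$

(c) $0<\Pr(\zeta\le0\mid x,\eta)<1$ almost surely.

A deterministic labeler is allowed if it uses inputs beyond $x$, so that its score has a density given $x$.

**Stationary points.** Each term of the objective has a kink along a hyperplane $\{\theta:x_b^\top\theta=s_b\}$. In $n\widehat{\mathcal R}_\lambda$, the weight $w_b$ is $1$ for a trusted term, $-\lambda$ for a paired synthetic term and $\lambda n/N$ for a pool term. A hyperplane is *active* at $\theta$ if it contains $\theta$. Define

$$
\partial(\theta)=\Big\{\sum_b w_b(\iota_b-\tau)x_b:\ \iota_b\in[0,1]\text{ if $b$ is active},\ \ \iota_b=\mathbf 1(s_b<x_b^\top\theta)\text{ otherwise}\Big\}.
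$$

We call $\theta$ *stationary* if $0\in\partial(\theta)$. Its *index* is the number of active hyperplanes with negative weight. Let $M_k$ count the stationary points of index $k$ in all of $\mathbb R^d$, and let $M=\sum_kM_k$.

**Conditional coverage.** Let $\gamma_\theta$ be the $\tau$-quantile of $S-x^\top\theta$, which is the population version of the final conformal correction. The deployed coverage curve is
$$
\pi_\theta(x)=\Pr(S\le x^\top\theta+\gamma_\theta\mid x).
$$

## 3 Methodology and Theory

**Roadmap.** We first describe the objective near a stationary point. We then count these points, locate them, and determine when their differences survive conformalization. All proofs are in Appendix A.

### 3.1 The geometry of the signed objective

**Proposition 3.1 (Vertices and their indices).** Let Assumption 2.1 hold and $n\ge d$. Almost surely, every stationary point $\theta$ has a set $A$ of exactly $d$ active hyperplanes, with linearly independent normals and multipliers $\iota_a\in(0,1)$. For small $u$,

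$$
n\{\widehat{\mathcal R}_\lambda(\theta+u)-\widehat{\mathcal R}_\lambda(\theta)\}=\sum_{a\in A}w_a\,\rho_{\iota_a}(-x_a^\top u).\tag{1}
$$

The local minima are the stationary points of index zero, and they are strict. With probability at least $1-Ce^{-cn}$, a global minimum exists and

$$
\sum_{k=0}^d(-1)^kM_k=1.\tag{2}
$$

Thus a point of index $k$ is a saddle with $k$ descending coordinates. By (2), counting the saddles also counts the minima.

### 3.2 How many solutions are there?

Define $m_0,\dots,m_d$ by

$$
\sum_{k=0}^dm_kt^k=\det\Big\{I+(1+t)\frac\lambda\varepsilon J^{-1}J^\dagger\Big\}.\tag{3}
$$

**Theorem 3.2 (Exact count).** Let Assumption 2.1 hold and $n\varepsilon^2/\log n\to\infty$. Then $\mathbb EM_k/m_k\to1$ for $k=0,\dots,d$. In particular, for a fixed labeler,

$$
\mathbb E\,\#\{\text{local minima of }\widehat{\mathcal R}_\lambda\}\ \longrightarrow\ \det(I+\lambda J^{-1}J^\dagger).
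$$

The pool size does not appear. A larger pool creates more vertices, but it makes each kink weaker, and the two effects cancel. The dependence between $S$ and $S^\dagger$ does not appear either, although it governs the variance reduction in the power rule of Chen and Li.

**Corollary 3.3 (A labeler with the correct law).** Let Assumption 2.1 hold with $\varepsilon=\lambda=1$, and suppose that $S^\dagger$ and $S$ have the same law given $x$. Then
$$
\mathbb EM_k\to\binom dk2^{d-k},\qquad \mathbb EM_0\to2^d,\qquad \mathbb EM\to3^d.
$$

Indeed, (3) becomes $(2+t)^d$, whose coefficients count the faces of a $d$-dimensional cube.

Accurate point predictors produce many more minima. Consider median regression with $N(0,\sigma^2)$ noise, and a labeler that reports the true median with an independent $N(0,\varepsilon^2)$ error. The count is then $(1+\lambda\sigma/\varepsilon)^d$.

Theorem 3.2 fixes $d$. The next result shows that the same exponential rate holds when the sample is only slightly larger than the dimension.

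**Theorem 3.4 (Growing dimension).** Let $\varepsilon=1$ and $x\sim N(0,I_d)$. Let $(\zeta,\eta)$ be independent of $x$, with a fixed joint density and $\Pr(\zeta<0<\eta)>0$. Suppose its marginal densities $f,f^\dagger$ are bounded, and are continuous and positive at zero. If $d/\log n\to\infty$ and $d\log n/n\to0$, then

$$
\frac1d\log\mathbb EM_0\ \longrightarrow\ \log\Big\{1+\lambda\frac{f^\dagger(0)}{f(0)}\Big\}.
$$

### 3.3 Where are they?

A large expectation could be caused by rare samples. In fixed dimension, a second-moment bound excludes this and also identifies the scale on which the minima separate.

**Theorem 3.5 (Frequency and spread).** Let Assumption 2.1 hold.

(i) With probability tending to one, any two stationary points are within $C\log n/(n\varepsilon)$ of each other.

(ii) If $n\varepsilon^2/\log n\to\infty$ and $N=O(n)$, then $\mathbb EM^2\le C\varepsilon^{-2d}$. For large $n$, with probability at least $c$, there are at least $1+c\varepsilon^{-d}$ local minima, and two of them are at least $c/(n\varepsilon)$ apart.

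For groupwise thresholds, exponential growth is therefore typical. Suppose each of $K$ groups has its own parameter block and an independent copy of this experiment, with $n$ large but fixed. The objective separates, so the counts multiply. Part (ii) and Hoeffding's inequality give at least $e^{cK}$ local minima with probability at least $1-e^{-cK}$.

### 3.4 When does the choice of minimum matter?

The spread $1/(n\varepsilon)$ meets the statistical error $n^{-1/2}$ at $\varepsilon\asymp n^{-1/2}$. This is the exact threshold.

Let $\xi=\{\mathbf 1(\zeta\le0)-\tau\}x$ and $\xi^\dagger=\{\mathbf 1(\eta\le0)-\tau\}x$. With $P_n$ and $\widetilde P_N$ denoting the two empirical averages, set

$$
Z_\lambda=P_n(\xi-\lambda\xi^\dagger)+\lambda\widetilde P_N\xi^\dagger,\qquad
D_n=\sup_{\theta,\theta'\text{ local minima}}\|\pi_\theta-\pi_{\theta'}\|_{L_2}.
$$

**Theorem 3.6 (Sharp threshold for first-order uniqueness).** Let Assumption 2.1 hold.

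(i) If $\sqrt n\,\varepsilon\to\infty$, then $\sqrt nD_n\to0$ in probability. For any fixed $\lambda_{\max}$,
$$
\sup_{0\le\lambda\le\lambda_{\max}}\ \sup_{\theta\text{ stationary}}|\theta-\theta_0+J^{-1}Z_\lambda|=o_p(n^{-1/2}).\tag{4}
$$
If $\theta$ is restricted to a fixed bounded set, this supremum has second moment $o(n^{-1})$, and $\mathbb E\sup|\theta-\theta_0|^4=O(n^{-2})$.

(ii) If $d\ge2$ and $\sqrt n\,\varepsilon$ is bounded, then for every $R<\infty$,
$$
\liminf_{n\to\infty}\Pr(\sqrt nD_n>R)>0.
$$

Part (i) uses standard empirical-process tools. For linear thresholds, it verifies the learning expansion of Chen and Li at every stationary point, including saddles. Part (ii) shows what happens when the labeler is as close to the target as a trusted-data estimator would be. Different minima then differ in shape at first order, and the scalar correction cannot reconcile them.

## 4 Discussion

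**What the determinant measures.** The statistical benefit of a labeler depends on how its boundary indicator covaries with the trusted one. The number of solutions depends on how much synthetic mass lies at the boundary. A labeler can therefore add many minima while reducing no variance.

**Practical design lessons.** For a fixed regular labeler, searching for the global minimum brings no first-order gain, since any stationary point will do. More care is needed when the labeler is trained to output the target quantile itself.

**Limitations.** The results are asymptotic and concern thresholds linear in fixed features. Theorem 3.4 describes the expected count. We do not determine the typical growth rate for dense designs, which may be smaller. A logarithm separates the two bounds on the spread.

## 5 Conclusion

Bias correction gives pinball learning a nonconvexity that persists in large samples, and one determinant counts its minima and saddles. These solutions are interchangeable for conditional coverage until the synthetic scores come within order $n^{-1/2}$ of the target threshold.

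## Appendix A: Technical Results and Proofs

We translate so that $\theta_0=0$. Constants $c,C$ do not depend on $n$, $N$ or $\varepsilon$. They may depend on $d$, except in Section A.3.

### A.1 Localization and the index identity

Almost surely, any $d$ feature vectors from distinct observations are linearly independent. The two hyperplanes of a paired observation are parallel and distinct. Since the scores have conditional densities, no $d+1$ hyperplanes meet. The active normals are therefore linearly independent at every $\theta$.

Let $\Psi(\theta)=\mathbb E[\{\mathbf 1(S<x^\top\theta)-\tau\}x]$, so $\Psi(0)=0$. Dominated convergence and monotonicity along rays give

$$
\Psi(\theta')-\Psi(\theta)=\{J+o(1)\}(\theta'-\theta)\ \text{ as }\theta,\theta'\to0,\qquad \theta^\top\Psi(\theta)\ge c|\theta|\min(|\theta|,1).\tag{5}
$$

Put $\Delta_n=\sup_\theta\sup_{g\in\partial(\theta)}|g/n-\Psi(\theta)|$. The two synthetic expectations cancel, and active terms contribute $O(1/n)$. The expected supremum of a $\sqrt n$-normalized empirical process over a VC class is at most a constant times the $L_2$ norm of its envelope (van der Vaart and Wellner, Theorem 2.14.1). Together with bounded differences and (5), this gives

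$$
\Pr(\sqrt n\Delta_n>t)\le Ce^{-ct^2},\qquad \min(|\theta|,1)\le C\Delta_n\ \text{ for all stationary }\theta.\tag{6}
$$

The gradients are affine in $\lambda$, so (6) also holds with a supremum over $\lambda\le\lambda_{\max}$.

**Proof of Proposition 3.1.** Suppose a stationary point has at most $d-1$ multipliers in $(0,1)$. For $d=1$, Assumption 2.1(a) excludes this. For $d\ge2$, there is then a set $B$ of $d-1$ observations with
$$
\sum_{i\notin B}c_ix_i\in\operatorname{span}(x_i:i\in B).
$$
The coefficients come from a finite set and are nonzero for pool observations. A normal to this span has a nonzero $z$-part, because every $x_i$ has first coordinate one. Conditioning on all but one pool feature shows that each of these finitely many events has probability zero.

Substituting $0\in\partial(\theta)$ into the local piecewise linear expansion gives (1). At any point, the linear forms $x_a^\top u$ of the active hyperplanes can be completed to coordinates in which the objective is locally separable. Hence local minima are stationary, and (1) identifies them.

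By (5) and (6), with probability at least $1-Ce^{-cn}$ we have $\theta^\top g\ge cn|\theta|$ for all $|\theta|\ge1$ and $g\in\partial(\theta)$. On this event the objective is coercive. Let $\iota^\delta(t)$ be $1/2+t/\delta$ clipped to $[0,1]$, and define

$$
V_\delta(\theta)=\sum_bw_b\{\iota^\delta(x_b^\top\theta-s_b)-\tau\}x_b.
$$

If $\theta_\delta\to\theta$ as $\delta\to0$, every limit point of $V_\delta(\theta_\delta)$ lies in $\partial(\theta)$. So for small $\delta$, the field $V_\delta$ points outward on the unit sphere and has Brouwer degree one. Its zeros in the ball accumulate only at stationary points. Near a stationary point $v$,

$$
V_\delta(\theta)=\sum_{a\in A}w_a\{\iota^\delta(x_a^\top(\theta-v))-\iota_a\}x_a.
$$

This has exactly one zero, with Jacobian $\delta^{-1}\sum_aw_ax_ax_a^\top$. Its determinant has sign $(-1)^k$, where $k$ is the index of $v$. Summing the signs proves (2). ∎

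### A.2 The exact count

**A counting formula.** Fix a set $A$ of $d$ hyperplanes from distinct observations: $j$ trusted, $k$ paired synthetic and $l$ from the pool. Let $x_A$ be their feature matrix and $\theta_A$ their intersection. Given $x_A$, this vertex has density
$$
|\det x_A|\prod_{a\in A}f_a(x_a^\top\theta\mid x_a),
$$
where $f_a=f$ for a trusted hyperplane and $f_a(s\mid x)=\varepsilon^{-1}f^\dagger(s/\varepsilon\mid x)$ otherwise.

Let $G_\theta$ be the contribution to the gradient of $n\widehat{\mathcal R}_\lambda$ from observations not involved in $A$. Let $y$ be the contribution of the other hyperplanes of the paired observations involved in $A$. The vertex is stationary exactly when $-G_{\theta_A}\in y+\Pi$, where

$$
\Pi=\Big\{\sum_{a\in A}w_a(\iota_a-\tau)x_a:0<\iota_a<1\Big\},\qquad \operatorname{vol}\Pi=\lambda^{k+l}(n/N)^l|\det x_A|.
$$

The process $G$ is independent of the observations involved in $A$. Hence, for any Borel set $W$,

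$$
\Pr(\theta_A\in W,\ \theta_A\text{ stationary})=\lambda^{k+l}\Big(\frac nN\Big)^l\int_W\mathbb E\Big[(\det x_A)^2\prod_af_a(x_a^\top\theta\mid x_a)\ \bar p(\theta)\Big]d\theta.\tag{7}
$$

Here $\bar p(\theta)=\Pr(-G_\theta\in y+\Pi\mid x_A,y)/\operatorname{vol}\Pi$, and $y$ has its conditional law given $x_A$ and $\theta_A=\theta$. With independent uniform variables $U_a$ on $(0,1)$, the quantity $\bar p(\theta)$ is the density at $-y$ of

$$
T_\theta=G_\theta+\sum_{a\in A}w_a(U_a-\tau)x_a.
$$

By the argument for Proposition 3.1, $-G_\theta$ does not charge the boundary of $y+\Pi$. This version of the density is therefore continuous at $-y$, also after restriction to an event. Almost-everywhere bounds thus apply at $-y$.

Set $W_n=\{|\theta|\le C_1\sqrt{\log n/n}\}$. There are at most $(2n+N)^d$ vertices. By (6), for large $C_1$, samples with a stationary point outside $W_n$ contribute $o(1)$ to $\mathbb EM$ and $\mathbb EM^2$. If $n\varepsilon^2/\log n\to\infty$, then $|\theta|/\varepsilon\to0$ uniformly on $W_n$.

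The intercept coordinate of $G_\theta$ is discrete. The next lemma shows that one negative hyperplane is enough to smooth it.

**Lemma A.1 (Smoothing).** Let $n\varepsilon^2/\log n\to\infty$ and $\theta\in W_n$. Let $G'$ be the gradient contribution of a fixed set of at least $n/3$ paired observations. Let $U$ be an independent uniform variable, and let $x_*=(1,z_*)$ lie in the support of $x$. After removal of an event of probability at most $Ce^{-cn}$, determined by these observations, $G'-\lambda Ux_*$ has a density $p$ satisfying

$$
p\le Cn^{-d/2},\qquad |p(t)-p(t')|\le Cn^{-(d+1)/2}(1+|t-t'|).\tag{8}
$$

*Proof.* Let $I=\mathbf 1(S<x^\top\theta)$ and $I^\dagger=\mathbf 1(S^\dagger<x^\top\theta)$. An observation contributes $\{I-\tau-\lambda(I^\dagger-\tau)\}x$. By Assumption 2.1(b), $\eta$ takes both signs. By (c), all four patterns $(I,I^\dagger)$ then have probability at least $c$ for large $n$. Given any pattern, $z$ has a bounded density.

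Condition on all $I_i$, and on $I_i^\dagger$ whenever $I_i=1$. Outside an event of probability $Ce^{-cn}$, at least $cn$ observations have pattern $(1,0)$ and at least $cn$ have $I=0$.

Pattern $(1,0)$ has coefficient $1-\tau+\lambda\tau>0$. For $d\ge2$, the characteristic function $\chi$ of $z$ given this pattern satisfies
$$
\int|\chi|^2\le C,\qquad |\chi(t)|\le e^{-c\min(|t|^2,1)}.
$$
The first bound is Plancherel's identity. The second follows from $1-|\chi(t)|^2=\mathbb E\{1-\cos t^\top(z-z')\}$ for an independent copy $z'$, since projections of $z-z'$ have bounded densities and supports. Fourier inversion, split at $|t|=1$, shows that the $z$-part contributed by this pattern has a density $h$ with

$$
h\le Cn^{-(d-1)/2},\qquad |h(v)-h(v')|\le Cn^{-d/2}(1+|v-v'|).
$$

For $d=1$, take $h=1$.

Among observations with $I=0$, the number $K$ with $I^\dagger=1$ is binomial. Its mass function satisfies $\beta(k)\le Cn^{-1/2}$ and $|\beta(k+1)-\beta(k)|\le C/n$. The first coordinate of $G'-\lambda Ux_*$ is a constant minus $\lambda(K+U)$, so it determines both $K=k$ and $U=u$. The conditional density is therefore
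$$
\lambda^{-1}\beta(k)\,h_k(v+\lambda uz_*),
$$
where $h_k$ is $h$ convolved with the law of the remaining $z$-terms given $K=k$.

Changing $k$ to $k'$ replaces $|k-k'|$ bounded summands. Hence
$$
|h_k(v)-h_{k'}(v')|\le Cn^{-d/2}(1+|k-k'|+|v-v'|).
$$
Multiplying these bounds and averaging over the conditioning gives (8). ∎

**Proof of Theorem 3.2.** It suffices to work along subsequences on which $n/N$ converges. Consider first a set $A$ with $k\ge1$, and put $\theta=u/\sqrt n$.

*Pointwise limit.* The bounds (8) survive convolution, so they hold for $T_\theta$ off the exceptional event. That event contributes $o(1)$ after summation over the polynomially many sets $A$, and we omit it from $\bar p$.

We have $\mathbb EG_\theta=n\Psi(\theta)+O(1)$, and the pattern indicators converge to those at zero. The Lindeberg theorem gives $T_\theta/\sqrt n\Rightarrow N(Ju,\Sigma)$, with $\Sigma$ not depending on $u$. By (8), the rescaled densities are bounded and vary by at most $C(n^{-1/2}+|t-t'|)$. So $\Sigma$ is nonsingular, and averaging over small balls turns weak convergence into convergence of densities. Since $y$ is bounded,

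$$
n^{d/2}\bar p(u/\sqrt n)\to\varphi_\Sigma(Ju),
$$

where $\varphi_\Sigma$ is the $N(0,\Sigma)$ density.

*Domination.* Split $G_\theta$ into two independent parts, each containing at least $n/3$ paired observations. If $-G_\theta\in y+\Pi$, then $|G_\theta|\le C$. By (5), one part then deviates from its mean by at least $c\sqrt n|u|-C$. Since $\sum_bw_b^2\le Cn$, Hoeffding's inequality bounds the probability of this deviation by $Ce^{-c|u|^2}$. Conditioning on that part and applying Lemma A.1 to the other gives
$$
n^{d/2}\bar p(u/\sqrt n)\le Ce^{-c|u|^2}\qquad\text{for }u/\sqrt n\in W_n,
$$
again up to negligible exceptional events.

*Summation.* There are $\{1+o(1)\}n^{j+k}N^l/(j!\,k!\,l!)$ sets of type $(j,k,l)$, and $\int\varphi_\Sigma(Ju)\,du=1/\det J$. By (7) and dominated convergence, the expected number of stationary points of this type is

$$
\frac{(\lambda/\varepsilon)^{k+l}}{j!\,k!\,l!\,\det J}\Big\{\mathbb E\Big[(\det x_A)^2\prod_{a\le j}f(0\mid x_a)\prod_{a>j}f^\dagger(0\mid x_a)\Big]+o(1)\Big\}.\tag{9}
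$$

Andréief's identity, obtained by expanding the determinants, states that for bounded $g$,

$$
\frac1{d!}\mathbb E\Big[(\det x_A)^2\prod_{a=1}^dg(x_a)\Big]=\det\mathbb E[g(x)xx^\top].
$$

Take $g=f+t(\lambda/\varepsilon)f^\dagger+(\lambda/\varepsilon)f^\dagger$, with both densities evaluated at zero. The multinomial theorem shows that the leading terms of (9) sum over $j,l$ to $m_k$. Thus $\mathbb EM_k=m_k+o(\varepsilon^{-d})$ for $k\ge1$.

Finally, (3) equals one at $t=-1$. Taking expectations in (2) therefore gives $\mathbb EM_0=m_0+o(\varepsilon^{-d})$. Since $J^\dagger$ is positive definite, every $m_k$ is of order $\varepsilon^{-d}$. ∎

### A.3 Growing dimension

**Proof of Theorem 3.4.** The almost-sure part of Proposition 3.1 and formula (7) hold for Gaussian features by the same arguments. We use (7) with $k=0$.

Choose $\delta\to0$ with $\delta^2n/(d\log n)\to\infty$. Write $G_\theta=\sum_ic_i(\theta)x_i$. Let $v_n=\sum_i\mathbb Ec_i(0)^2$, summed over all observations. Then $v_n\asymp n$, because $\Pr(\zeta<0<\eta)>0$. Gaussian integration by parts gives $\Psi(\theta)=\theta\,\mathbb Ef(x^\top\theta)$, and $\mathbb EG_\theta=n\Psi(\theta)+O(d)$.

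The variable $(\det x_A)^2$ is a product of independent $\chi_1^2,\dots,\chi_d^2$ variables. Its mean is $d!$ and its $L_2$ norm is at most $(d+2)\,d!$. Also,

$$
\sum_{j+l=d}\binom nj\binom Nl\Big(\frac{\lambda n}N\Big)^l d!\,f(0)^jf^\dagger(0)^l=e^{o(d)}n^d\{f(0)+\lambda f^\dagger(0)\}^d.
$$

It therefore suffices to show, uniformly in $A$ and up to negligible events, that the integral in (7) equals

$$
e^{o(d)}\,d!\,f(0)^jf^\dagger(0)^l\,\{nf(0)\}^{-d}.\tag{10}
$$

*Lower bound.* Restrict to $|\theta|\le r=\sqrt{v_nd}/\{nf(0)\}$, and note that $\delta^2/r^2\gg\log n$. Consider the event
$$
\|x_A\|_{\rm op}\le3\sqrt d,\qquad \max_a|x_a^\top\theta|\le\delta.
$$
It fails with probability at most $e^{-d/2}+n^{-10}$. By Cauchy–Schwarz, it carries at least half of $\mathbb E(\det x_A)^2$. On it, $\prod_af_a=e^{o(d)}f(0)^jf^\dagger(0)^l$, and $y+\Pi$ lies within $Cd$ of the origin.

Call an observation outside $A$ *inert* if all its scores exceed $\delta$ in absolute value. Put
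$$
G^0=\sum_{\rm inert}c_i(0)x_i,\qquad G^1=\sum_{\text{not inert}}c_i(\theta)x_i.
$$
Then $G_\theta=G^0+G^1$ whenever $|x_i^\top\theta|\le\delta$ for every inert $i$. Given the scores, $G^0\sim N(0,vI_d)$ independently of $G^1$, where $v=\sum_{\rm inert}c_i(0)^2$.

An observation fails to be inert with probability $O(\delta)$, independently of its features. So $G^1$ has total variance $O(\delta nd)$. Its mean is $\mathbb EG_\theta+o(1)$, since $\mathbb EG^0=0$ and $\Pr(|x^\top\theta|>\delta)$ is smaller than any power of $n^{-1}$. By Chebyshev's inequality, with probability at least $1/2$,
$$
v=\{1+o(1)\}v_n,\qquad |G^1|\le\{1+o(1)\}\sqrt{v_nd}.
$$

On this event, fix $|t|\le Cd=o(\sqrt{nd})$ and condition on $G^0=t-G^1$. Each inert $x_i^\top\theta$ is then Gaussian, with mean $O(r^2)$ and variance at most $r^2$. All of them lie in $[-\delta,\delta]$ with probability at least $1/2$. Hence the density of $G_\theta$ on $\{|t|\le Cd\}$ is at least $(2\pi ev_n)^{-d/2}e^{-o(d)}$.

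The ball of radius $r$ has volume $e^{o(d)}(2\pi ev_n)^{d/2}\{nf(0)\}^{-d}$. This proves the lower bound in (10).

*Upper bound.* There are $e^{O(d\log n)}$ sets $A$, so for each one we may discard events of probability $Ce^{-c\delta^2n}$. Discard $\|x_A\|_{\rm op}>\delta\sqrt n$. Then $y+\Pi$ lies within $b=C\delta\sqrt{nd}$ of the origin.

Let $g_i=x_i^\top\theta/|\theta|$. The radial component $\sum_ic_ig_i$ of $G_\theta$ is sub-Gaussian at scale $\sqrt n$. If $|\theta|>\delta$, its mean is at least $c\delta n\gg b$, so we may discard these vertices too. For $|\theta|\le\delta$, Cauchy–Schwarz gives
$$
\mathbb E\Big[(\det x_A)^2\prod_af_a(x_a^\top\theta)\Big]\le e^{o(d)}d!\,f(0)^jf^\dagger(0)^l.
$$

Given the scores and the $g_i$, the component of $G_\theta$ orthogonal to $\theta$ is $N(0,\sum_ic_i^2\,I_{d-1})$. Set one pool observation aside, and write $\sum'$ for sums over the others. Its term $c_ig_i$ has density at most $n^C=e^{o(d)}$. Discard the event that this term exceeds $b$ in absolute value. Also discard the event that $\sum'c_i^2$ falls more than $\delta n$ below its mean, which is $\{1+o(1)\}v_n$.

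On the ball of radius $b$, the remaining density of $G_\theta$ is at most

$$
\frac{e^{o(d)}}{(2\pi v_n)^{d/2}}\Pr\Big(\sum{}'c_ig_i\le2b\Big)\le\frac{e^{o(d)}}{(2\pi v_n)^{d/2}}\exp\Big[-\{1-o(1)\}\frac{n^2f(0)^2|\theta|^2}{2v_n}\Big].
$$

Here we used Bernstein's inequality, with variance at most $\{1+o(1)\}v_n$ and deviation $o(n)$. We also used $(a-3b)_+^2\ge(1-\delta)a^2-9b^2/\delta$ and $b^2/(\delta v_n)=o(d)$. The right side integrates to $e^{o(d)}\{nf(0)\}^{-d}$, which proves (10). ∎

### A.4 Frequency and spread

**Proof of Theorem 3.5(i).** Let $\theta$ and $\theta+h$ be distinct stationary points, and put $e=h/|h|$. Subtract their stationarity equations and project on $e$. This gives

$$
\sum_bw_b|x_b^\top e|\,\mathbf 1\{s_b\text{ lies strictly between }x_b^\top\theta\text{ and }x_b^\top(\theta+h)\}=O(1).
$$

By (5) and (6), with probability tending to one the population version of the left side is at least $cn|h|$. Each crossing probability is at most $C|h|/\varepsilon$.

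For a VC class of sets, with probability at least $1-1/n$,
$$
|P_nE-PE|\le C\{\sqrt{PE\cdot\log n/n}+\log n/n\}\quad\text{for all sets }E
$$
(Boucheron et al., 2005, Theorem 5.1). Apply this in both samples to the crossing events intersected with $\{|x^\top e|>t\}$, and integrate over $t$. We obtain
$$
|h|\le C\sqrt{|h|\log n/(n\varepsilon)}+C\log n/n,
$$
which proves the claim. ∎

**Proof of Theorem 3.5(ii).** Fix $\theta,\theta+h\in W_n$ and put $\nu=n|h|/\varepsilon$. Let $G$ now omit at most $2d$ observations, and let $Y=(G_\theta,\,G_{\theta+h}-G_\theta)$. We claim that

$$
\Pr(|Y|\le C)\le Cn^{-d/2}(1+\nu)^{-d/2}\exp(-cn|\theta|^2-c\varepsilon^2\nu).\tag{11}
$$

Consider the covariance of one pool summand of $Y$. Its weight is bounded below, since $N=O(n)$. Put $q=|h|/\varepsilon=o(1)$.

- The first diagonal block is at least $cI$, because $\operatorname{Var}(\xi^\dagger)$ is nonsingular.
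- The second is $\varepsilon^{-1}\mathbb E[|x^\top h|f^\dagger(0\mid x)xx^\top]+o(q)$. This is at least $cqI$, because $x$ gives no mass to proper subspaces.
- The off-diagonal block is $O(q)=o(\sqrt q)$.

So the covariance is at least $c\operatorname{diag}(I,qI)$.

Esseen's inequality (1966) bounds the probability of any ball of fixed radius by $C\int_{|t|\le c}|\chi(t)|\,dt$, where $\chi$ is the characteristic function. A bounded summand with covariance $V$ has $|\chi(t)|\le e^{-ct^\top Vt}$ for $|t|\le c$. Hence a sum containing at least $N/3$ pool summands gives every such ball probability at most $Cn^{-d/2}(1+\nu)^{-d/2}$.

Split $Y$ into two such independent sums. If $|Y|\le C$, the first block of one sum deviates from its mean by at least $cn|\theta|-C$. This has probability at most $Ce^{-cn|\theta|^2}$. By (5), the second block of one sum also deviates by at least $c\varepsilon\nu-C$. That block has variance $O(\nu)$, so Bernstein's inequality gives probability at most $Ce^{-c\varepsilon^2\nu}$. In each case, condition on the deviating sum and apply the ball bound to the other. The geometric mean of the two resulting bounds is (11).

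Now count ordered pairs of active sets with $|A'\setminus A|=m\in\{1,\dots,d\}$. There are $O(n^{d+m})$ such pairs. Their $d+m$ scores have conditional density $O(\varepsilon^{-d-m})$. These scores are linear functions of $\theta=\theta_A$ and $h=\theta_{A'}-\theta_A$, with bounded Jacobian. Here $h$ ranges over the $m$-dimensional space orthogonal to the shared normals.

Integrating (11), the expected number of ordered pairs of distinct stationary points in $W_n$ with $\nu\le\nu_0$ is at most

$$
C\varepsilon^{-d}\sum_{m=1}^d\int_0^{\nu_0}\frac{\nu^{m-1}e^{-c\varepsilon^2\nu}}{(1+\nu)^{d/2}}\,d\nu\ \le\ C\varepsilon^{-d}\int_0^{\nu_0}(\nu^{-1/2}+\nu^{d/2-1})e^{-c\varepsilon^2\nu}\,d\nu.\tag{12}
$$

Taking $\nu_0=\infty$ and using Theorem 3.2 gives $\mathbb EM^2\le C\varepsilon^{-2d}$. That theorem also gives $\mathbb E(M_0-1)_+\ge c\varepsilon^{-d}$. By the Paley–Zygmund inequality, $M_0\ge1+c\varepsilon^{-d}$ with probability at least some $c_1>0$. On this event there are at least $c^2\varepsilon^{-2d}$ ordered pairs of minima.

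For $\nu_0=a/\varepsilon^2$ with $a\le1$, the bound (12) is at most $C\sqrt a\,\varepsilon^{-2d}$. By Markov's inequality, the probability that so many pairs lie within distance $a/(n\varepsilon)$ is at most $C\sqrt a+o(1)$. Choosing $a$ to make this less than $c_1/2$ completes the proof. ∎

### A.5 The threshold for first-order uniqueness

**Proof of Theorem 3.6(i).** By (6), all stationary points are $O_p(n^{-1/2})$. For $|\theta|\le R/\sqrt n$, the functions $\{\mathbf 1(s<x^\top\theta)-\mathbf 1(s<0)\}x$ have envelope $C\mathbf 1(|s|\le CR/\sqrt n)$. Under either score law, its squared $L_2$ norm is at most $CR/(\sqrt n\varepsilon)\to0$.

The maximal inequality of Section A.1 and (5) therefore give
$$
g/n=Z_\lambda+J\theta+o_p(n^{-1/2}),
$$
uniformly over such $\theta$, over $g\in\partial(\theta)$ and over $\lambda\le\lambda_{\max}$. Setting $g=0$ proves (4).

On a bounded set, both suprema in the moment statement are at most $C\Delta_n$. The moment bounds then follow from (6) by uniform integrability. Finally, $\gamma_\theta$ is Lipschitz in $\theta$ and $f$ is bounded. So $\|\pi_\theta-\pi_{\theta'}\|_{L_2}\le C|\theta-\theta'|$, and $\sqrt nD_n\to0$ in probability. ∎

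**Proof of Theorem 3.6(ii).** Pass to a subsequence on which $\sqrt n\varepsilon\to\sigma\in[0,\infty)$ and $n/N$ converges. Consider
$$
Q_n(u)=n\{\widehat{\mathcal R}_\lambda(u/\sqrt n)-\widehat{\mathcal R}_\lambda(0)\}.
$$
Its trusted part is $\frac12u^\top Ju+\sqrt n\,P_n\xi^\top u+o_p(1)$, locally uniformly (Knight, 1998). By homogeneity of $\rho_\tau$, its synthetic part is $\lambda\sqrt n(\widetilde P_N-P_n)\psi_{u,\sqrt n\varepsilon}$, where
$$
\psi_{u,\sigma}(x,\eta)=\rho_\tau(\sigma\eta-x^\top u)-\rho_\tau(\sigma\eta).
$$

These functions vanish at $u=0$, are uniformly Lipschitz in $u$, and are continuous in $\sigma$. Hence, in the space of continuous functions on any closed ball,
$$
Q_n\Rightarrow\tfrac12u^\top Ju+\mathbb G_1+\mathbb G_2.
$$
The processes $\mathbb G_1,\mathbb G_2$ are independent and centered Gaussian. The first has the covariance of the random function $\Gamma(u)=\xi^\top u-\lambda\psi_{u,\sigma}$.

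The support of a centered Gaussian measure on a separable Banach space is the intersection of the kernels of all continuous linear functionals with zero variance (Bogachev, 1998, Section 3.6). For $\mathbb G_1$, such a functional is constant on the support of $\Gamma$. So the support of $\mathbb G_1+\mathbb G_2$ contains the span of all differences of points in the support of $\Gamma$.

Since $J^\dagger$ is positive definite and $d\ge2$, there are linearly independent $x_0,x_1$ such that $(x_0,0)$ and $(x_1,0)$ lie in the support of $(x,\eta)$. By Assumption 2.1(c), each remains a support point when joined with either value of $\mathbf 1(\zeta\le0)$. The span therefore contains $x_0^\top u$, $x_1^\top u$ and $\rho_\tau(-x_1^\top u)-\rho_\tau(-x_0^\top u)$. It follows that for every $L>0$ the support of the limit of $Q_n$ contains

$$
\Phi_L(u)=\tfrac12u^\top Ju+L\big(|x_1^\top u|-|x_0^\top u|\big).
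$$

This function is even and takes negative values. It is strictly convex on each side of $\{x_0^\top u=0\}$ and nonnegative on that hyperplane. It therefore has exactly two global minimizers, which by scaling are $\pm Lu_1$ for a fixed $u_1$. Since $\Phi_1\ge0$ along the intercept axis, $u_1$ does not lie on that axis.

Every continuous function close enough to $\Phi_L$ on a large ball has a local minimum within distance one of each of $\pm Lu_1$. By the portmanteau theorem, $Q_n$ has two such minima with probability bounded away from zero.

It remains to pass to coverage. Let $\bar x=\mathbb E[f(0\mid x)x]/\mathbb Ef(0\mid x)$. Expanding $\pi_\theta$ and using $\mathbb E\pi_\theta=\tau$ gives the density-weighted map of Chen and Li:
$$
\sqrt n\,(\pi_{u/\sqrt n}-\pi_0)\to f(0\mid x)(x-\bar x)^\top u\quad\text{in }L_2,
$$
locally uniformly in $u$. Since $z$ has a density, this map vanishes only on the intercept axis. The two minima therefore give $\sqrt nD_n\ge cL-C$, with $c,C$ independent of $L$. Taking $L$ large proves the claim. ∎
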